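# Deciding if a Set of Observed Independencies Has a Causal Explanation with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl showed how to decide whether a list $M$ of conditional independence statements is exactly the set of d-separations of a directed acyclic graph. We extend their theorem to systems with feedback. For any list on $n$ variables, our algorithm decides in $O(n^3|M|+n^8)$ steps whether the list is explained by a directed graph whose cycles are pairwise disjoint, and constructs such a graph when there is one. The cycles may be arbitrarily many and arbitrarily long, and any bound on their length may be prescribed. We also show that the problem becomes NP-complete if cycles may overlap within a single component of three variables, or if hidden variables are allowed alongside disjoint cycles of length two.

## 1 Introduction

Directed graphs with cycles describe systems whose variables act on one another, such as price and quantity in a market. For linear equations with independent errors, the independencies entailed by such a graph are its d-separations, just as for a directed acyclic graph (dag) [Spirtes, 1995], [Koster, 1996]. Feedback produces patterns of independence that no dag can produce. A list of observations that fits no dag may therefore still have a causal explanation.

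The acyclic decision problem is well understood. [Verma and Pearl, 1992] solved it by building a partially directed graph, extending it to a dag, and checking the result. [Dor and Tarsi, 1992] carried out the extension in polynomial time by removing one sink after another, [Meek, 1995] proved a set of orientation rules complete, and [Wienöbst et al., 2021] reduced the extension to cubic time. For dags with hidden variables, a candidate graph can be obtained from the FCI algorithm [Zhang, 2008]. [Meek and Sadeghi, 2026] extend structure identification to all mixed graphs that are equivalent to acyclic ones.

For cyclic graphs, Markov equivalence can be tested in polynomial time [Richardson, 1996a], [Claassen and Mooij, 2023]. The CCD algorithm [Richardson, 1996b] identifies the equivalence class, assuming that an explanation exists. It returns a summary of the class and not a member of it, so it supplies no graph to check against the list. The closest work to ours is [Semnani and Robeva, 2023]. Also assuming that an explanation exists, they search for a partially ordered partition of the variables, and then build each strong component from constraints on adjacencies and common children. To our knowledge, none of these methods yields a polynomial decision procedure for graphs with feedback.

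This paper gives such a procedure for graphs with disjoint cycles, a class studied by [Drton et al., 2025] using non-Gaussian moments. We borrow the plan of eliminating sinks from Dor and Tarsi, and the idea of removing variables without leaving the model class from recursive causal discovery [Mokhtarian et al., 2024]. Two new facts make the plan work. The removal of a cycle never has to be undone, and the arcs entering a cycle of any length can be found by 2-satisfiability.

### 1.1 Problem

We are given a set $U$ of $n$ variables, an explicit list $M$ of independence statements over $U$, and an integer $k\ge1$. We must decide whether $M$ is the set of d-separations of a directed graph on $U$ whose cycles are pairwise vertex-disjoint and have length at most $k$.

The case $k=1$ is the problem of Verma and Pearl, and $k=n$ places no bound on the length. No closure property of $M$ is assumed. Exhaustive search is not polynomial even for the longest lists, since there are $2^{\Theta(n^2)}$ graphs to try and $|M|\le4^n$.

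### 1.2 Definitions

A *statement* $I(A,B|S)$ involves three disjoint sets, with $A$ and $B$ nonempty. We identify it with $I(B,A|S)$.

Directed graphs have no self-loops, but may contain both $a\to b$ and $b\to a$. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents. The set $\mathrm{An}(T)$ consists of $T$ and its ancestors, and $T$ is *ancestral* if $\mathrm{An}(T)=T$. A graph is *cycle-disjoint* if every strong component induces a single vertex or a single directed cycle.

The *moral graph* of an ancestral set $X$ is the union of the complete graphs on the families $\mathrm{fa}(v)$, $v\in X$. The statement $I(A,B|S)$ *holds* in $G$ if $S$ separates $A$ from $B$ in the moral graph of $\mathrm{An}(A\cup B\cup S)$. This is equivalent to d-separation, with or without cycles [Lauritzen et al., 1990], [Spirtes, 1995]. A graph *explains* $M$ if the statements over $U$ that hold in it are exactly those in $M$. Its vertex set is $U$, unless we explicitly allow additional *hidden* vertices.

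For an undirected graph $J$ and a vertex set $T$, the *projection* $\pi_T(J)$ is the graph on $T$ in which two vertices are adjacent if $J$ joins them by a path with no interior vertex in $T$. Note that $\pi_T(\pi_{T'}(J))=\pi_T(J)$ for $T\subseteq T'$. We use two undirected graphs on each set $T$:

- $G_T$ is the projection onto $T$ of the moral graph of $\mathrm{An}(T)$ in $G$.
- $H_T$ joins $a$ and $b$ iff $I(a,b\,|\,T\setminus\{a,b\})\notin M$.

The definitions give at once

$$I(A,B|S)\text{ holds in }G\iff G_{A\cup B\cup S}\text{ has no edge between }A\text{ and }B,\tag{1}$$

$$G_T=\pi_T(G_{T'})\quad\text{whenever }T\subseteq T'\subseteq \mathrm{An}(T).\tag{2}$$

A graph $G$ on $W\subseteq U$ *fits* if $G_T=H_T$ for all $T\subseteq W$. By (1), every explanation fits. Conversely, if $M$ has some explanation, then every graph on $U$ that fits is an explanation.

### 1.3 Overview

**Theorem 1.1** *For every list $M$ and every $k$, one can decide in $O(n^3|M|+n^8)$ steps whether $M$ has a cycle-disjoint explanation with no cycle longer than $k$, and construct one if it does.*

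The algorithm is given in Section 2 and analyzed in Sections 3 and 4. It has three phases.

- Phase 1 extracts from $M$ a preorder that contains the ancestor relation of every explanation.
- Phase 2 builds a graph by removing one vertex or one cycle at a time.
- Phase 3 compares that graph with $M$.

Section 5 shows that neither disjointness nor the absence of hidden variables can be dropped, unless P = NP.

**Theorem 1.2** *It is NP-complete to decide whether a list has an explanation, whether or not hidden variables are allowed. It remains NP-complete for each of the following classes of explanations:*

1. *graphs without hidden variables in which one strong component has three vertices and all others have at most two;*
2. *cycle-disjoint graphs with hidden variables and no cycle longer than two.*

## 2 The Graph Construction Algorithm

### Phase 1

Compute the relation $\preceq$ on $U$ defined by

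$$v\preceq c\iff H_T=\pi_T(H_{T\cup\{v\}})\ \text{ for every }T\subseteq U\text{ containing }c.$$

This is a preorder (Lemma 3.2). Call $v$ and $c$ *equivalent* if $v\preceq c\preceq v$.

### Phase 2

This phase maintains the set $W$ of variables not yet removed. For $T\subseteq W$, write

$${\downarrow}T=\{v\in W: v\preceq t\text{ for some }t\in T\}.$$

Given a nonempty $C\subseteq W$, let $P$ be the set of vertices outside $C$ that have a neighbor in $C$ in $H_W$. Put $Y={\downarrow}P\setminus C$. The set $C$ is *removable* if it passes three tests.

**(a)** $|C|\le k$, and $C$ induces in $H_W$ a single vertex, a single edge, or a cycle.

**(b)** $v\preceq c$ for all $v\in C\cup P$ and all $c\in C$.

**(c)** Some attachment of $C$ satisfies
$$H_{Y\cup C}=H_Y\cup K.\tag{3}$$

An *attachment* is formed as follows. Direct the cycle in (a) cyclically, turning a single edge into a cycle of length two. Then add arcs from $P$ to $C$, at least one from each member of $P$. The graph $K$ is the union of the complete graphs on the resulting families of the members of $C$.

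Only the following *candidates* are tested:

- the nonempty subsets of $W$ with at most three elements;
- the connected components of the subgraphs of $H_W$ induced by the equivalence classes of $\preceq$;
- the sets $(Z\setminus Q)\cup R$, where $Z$ is an atom of $H_W$, $Q$ is one of the first $2n+1$ maximal cliques of $Z$ in any enumeration, and $R\subseteq Q$ has at most two elements.

The *atoms* are the pieces of the clique separator decomposition of [Tarjan, 1985]. They are at most $n$ connected induced subgraphs, computable in $O(n^3)$ steps. None is disconnected by deleting a clique, and every chordless cycle lies in one of them.

The phase runs as follows.

1. Let $W=U$, and let $G^*$ be the graph on $U$ with no arcs.
2. While $W$ is nonempty, choose any removable candidate $C$, add to $G^*$ an attachment satisfying (3), and delete $C$ from $W$. If no candidate is removable, FAIL.

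### Phase 3

List the statements that hold in $G^*$, stopping after $|M|+1$ of them. If they are exactly the statements of $M$, return $G^*$. Otherwise FAIL.

## 3 Correctness

The longer proofs are deferred to the Appendix. We begin with the effect of adding a set of sinks to a graph.

**Lemma 3.1** *Suppose no arc of $G$ leaves the set $C$. Let $K$ be the union of the complete graphs on $\mathrm{fa}(c)$, $c\in C$. If $T$ is disjoint from $C$ and contains all parents of $C$ outside $C$, then $G_{T\cup C}=G_T\cup K$.*

**Proof:** The moral graph of $\mathrm{An}(T\cup C)=\mathrm{An}(T)\cup C$ is the union of $K$ and the moral graph of $\mathrm{An}(T)$. All vertices of $K$ lie in $T\cup C$. So a path with no interior vertex in $T\cup C$ either is a single edge of $K$ or uses no edge of $K$. □

### Phase 1

**Lemma 3.2** *The relation $\preceq$ is a preorder, and $v\preceq c$ whenever $v$ is an ancestor of $c$ in some explanation. Moreover,*
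$$H_T=\pi_T(H_{T'})\quad\text{whenever }T\subseteq T'\subseteq{\downarrow}T.\tag{4}$$

**Proof:** Reflexivity is clear. Let $u\preceq v\preceq c$ and $c\in T$. Adding first $v$ and then $u$ gives $H_T=\pi_T(H_{T\cup\{u,v\}})$. Since $v\preceq c$, the graph $H_{T\cup\{u\}}$ is also a projection of $H_{T\cup\{u,v\}}$. Hence $H_T=\pi_T(H_{T\cup\{u\}})$, and $u\preceq c$. The claim about ancestors follows from (2). Equation (4) follows by adding the members of $T'\setminus T$ one at a time. □

### Phase 2

Call a graph on $W$ *admissible* if it fits, is cycle-disjoint with no cycle longer than $k$, and has $u\preceq v$ for each arc $u\to v$. Every explanation of the required kind is admissible on $U$.

In an admissible graph each set ${\downarrow}T$ is ancestral, so $H_{{\downarrow}T}$ is its moral graph. In particular, $H_{{\downarrow}T}$ grows with $T$.

The next three lemmas assume that some graph on $W$ is admissible. They say that the algorithm can make a move, that the single equation (3) accounts for all statements involving $C$, and that every move is safe.

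**Lemma 3.3** *If $W$ is nonempty, some candidate is removable.*

**Lemma 3.4** *Let $C$ be removable, with $K$ as in (3). For every $T\subseteq W$ that meets $C$,*
$$H_T=\pi_T\big(H_{(T\setminus C)\cup P}\cup K\big).\tag{5}$$

**Lemma 3.5** *If $C$ is removable, some graph on $W\setminus C$ is admissible.*

Lemma 3.5 is the main step. In the admissible graph we start from, $C$ may have children and may cut through cycles. Deleting it is therefore not enough, and the remaining graph has to be rewired.

Test (c) ranges over exponentially many attachments, but it can be decided quickly on any input.

**Lemma 3.6** *If $C$ passes test (a), then in $O(n^3)$ steps one can find an attachment satisfying (3) or show that there is none.*

### Phase 3

**Lemma 3.7** *The statements that hold in a directed graph on $U$ can be listed without repetition, the first $N$ of them in $O(n^3N+n^4)$ steps. If there are hidden vertices, the first $N$ statements over $U$ can be listed in time polynomial in $N$ and the size of the graph.*

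**Proof that the algorithm is correct:** Every arc of $G^*$ lies on the cycle of a removed set, or enters that set from a set removed later. So $G^*$ is cycle-disjoint with no cycle longer than $k$. Phase 3 returns it only if it explains $M$.

Conversely, suppose an explanation of the required kind exists. By Lemma 3.5, every set $W$ reached by the algorithm carries an admissible graph. By Lemma 3.3, Phase 2 does not fail.

We show that the subgraph of $G^*$ on each such $W$ fits, working backwards from $W=\emptyset$. Let $C$ be the set removed from $W$. The sets $W$ and $W\setminus C$ are ancestral in $G^*$, so induction gives $G^*_T=H_T$ for $T\subseteq W\setminus C$. If $T\subseteq W$ meets $C$, then $C\cup P\subseteq\mathrm{An}(T)$ in $G^*$. By (2), Lemma 3.1, the induction hypothesis and (5),

$$G^*_T=\pi_T\big(G^*_{(T\setminus C)\cup P}\cup K\big)=\pi_T\big(H_{(T\setminus C)\cup P}\cup K\big)=H_T.$$

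Thus $G^*$ fits. Since $M$ has an explanation, $G^*$ is one, and Phase 3 returns it. □

**Example 3.8** Let $U=\{a,b,c,d\}$ and $M=\{I(a,b|\emptyset),\,I(a,b|\{c,d\})\}$, as in [Richardson, 1996b]. No dag explains $M$, because $c$ would have to be both a collider and a non-collider between $a$ and $b$. The set $\{c,d\}$ is removable, with $P=Y=\{a,b\}$. Equation (3) forbids $a$ and $b$ a common child. Up to exchanging $c$ and $d$, the resulting graph is $a\to c\rightleftarrows d\leftarrow b$.

## 4 Complexity Analysis

The graph $H_T$ is complete unless $T=S\cup\{a,b\}$ for some $I(a,b|S)\in M$. We store the at most $|M|$ incomplete graphs in a trie indexed by $T$.

The equation in Phase 1 is automatic when $H_T$ and $H_{T\cup\{v\}}$ are both complete. At most $n|M|$ pairs $(T,v)$ with $v\notin T$ remain. Each is checked in $O(n^2)$ steps, and a failure rules out $v\preceq c$ for every $c\in T$. Phase 1 therefore takes $O(n^3|M|+n^2)$ steps.

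Phase 2 has at most $n$ rounds, each with $O(n^4)$ candidates. Maximal cliques can be listed in $O(n^3)$ steps apiece [Tsukiyama et al., 1977], and each candidate is tested in $O(n^3)$ steps. The total is $O(n^8)$, independently of $|M|$ and $k$.

Phase 3 takes $O(n^3|M|+n^4)$ steps by Lemma 3.7. This completes the proof of Theorem 1.1. As in the acyclic algorithm, the time is linear in the number of statements. We have not tried to minimize the powers of $n$.

## 5 Extensions and Their Limits

One would like to admit overlapping cycles and hidden variables as well. We now show that each leads to an NP-complete problem.

Let $G$ be a graph that may have hidden vertices. For $v\in U$, let $\Lambda(v)$ be the set of hidden vertices that reach $v$ by a directed path whose interior is hidden. Let $F(v)$ consist of $v$ and the observed parents of the vertices in $\{v\}\cup\Lambda(v)$. Call $v$ and $w$ *linked* if $\Lambda(v)\cap\Lambda(w)\ne\emptyset$.

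A set $X\subseteq U$ is *closed* if $\mathrm{An}(X)\cap U=X$. Its *districts* are the connected components of the link relation on $X$. Let $Q_X(v)$ be the union of the sets $F(w)$ over the district of $v$ in $X$. The next lemma is the familiar description by latent projection and augmentation [Verma and Pearl, 1990], [Richardson, 2003]. We prove it in the Appendix in order to cover cycles.

**Lemma 5.1** *If $X$ is closed, then $G_X$ is the union of the complete graphs on the sets $Q_X(v)$, $v\in X$. These sets grow with $X$. If $X\setminus B$ is also closed, where $B\subseteq X$, then every edge of $G_X$ that is not in $G_{X\setminus B}$ lies within $Q_X(b)$ for some $b\in B$.*

It follows that few hidden vertices are ever needed. Give each $v\in U$ the observed parents $F(v)\setminus\{v\}$, and give each linked pair one hidden common parent with no parents of its own. By Lemma 5.1, (2) and (1), the new graph has the same statements over $U$ as $G$.

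A directed path between two vertices of a strong component stays in that component. Hence this replacement preserves cycle-disjointness and does not lengthen the cycles of a cycle-disjoint graph. With Lemma 3.7, this places all the problems of Theorem 1.2 in NP.

For hardness we use two NP-complete problems. One is 3-coloring of graphs of maximum degree four [Garey et al., 1976]. The other is *set splitting*: given triples of elements, with repetitions allowed, is there a 2-coloring with no monochromatic triple [Lovász, 1973]?

**Lemma 5.2** *From a graph $\Gamma$ of maximum degree four one can compute in polynomial time a list $M$ with these properties. If $\Gamma$ is 3-colorable, $M$ has an explanation in class 1 of Theorem 1.2. Otherwise $M$ has no explanation, even with hidden variables.*

**Lemma 5.3** *From an instance of set splitting one can compute in polynomial time a list $M$ with these properties. If the instance is solvable, $M$ has an explanation in class 2 of Theorem 1.2. Otherwise $M$ has no explanation, even with hidden variables.*

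These lemmas prove Theorem 1.2. A graph whose strong components have at most two vertices is cycle-disjoint, so we also obtain an exact threshold.

**Corollary 5.4** *Deciding whether a list has an explanation without hidden variables whose strong components have at most $k$ vertices is polynomial for $k\le2$ and NP-complete for every fixed $k\ge3$.*

All of these results concern explicit lists. We have not addressed lists given as the closure of a basis, the other extension discussed by Verma and Pearl.

## Appendix: Proof of Lemmas

### Proof of Lemma 3.3

Let $G$ be admissible on $W$, and let $C$ be a strong component that no arc leaves. The graph $H_W$ is the moral graph of $G$, and the only families that meet $C$ are those of its members. So (a) holds, and $P$ is the set of parents of $C$ outside $C$. Every member of $C\cup P$ is an ancestor of every member of $C$, which gives (b). Lemma 3.1 with $T=Y$ gives (c).

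It remains to show that $C$ is a candidate. We may assume $|C|\ge4$. If no member of $P$ is equivalent to the members of $C$, then $C$ is a candidate of the second kind.

Otherwise $C\subseteq{\downarrow}P$, and (4) gives $H_{W\setminus C}=\pi_{W\setminus C}(H_W)$. In this projection $P$ is a clique. But $W\setminus C$ is ancestral, so $H_{W\setminus C}\subseteq H_W$. Thus $P$ is a clique of $H_W$.

Let $Z$ be an atom containing $C$. Then $Z\subseteq C\cup P$, since otherwise the clique $Z\cap P$ would disconnect $Z$. A maximal clique of $Z$ is determined by its intersection with $C$, which is empty, a vertex or an edge. So $Z$ has at most $2n+1$ maximal cliques. If $Q$ is one that contains $Z\cap P$, then $C=(Z\setminus Q)\cup(Q\cap C)$ is a candidate of the third kind. □

### Proof of Lemma 3.4

Let $G$ be admissible on $W$. Since $H_W$ is its moral graph, every family of $G$ that meets $C$ is contained in $C\cup P$. By (b) and (4), $H_T=\pi_T(H_{T\cup C\cup P})$ whenever $T$ meets $C$. It therefore suffices to prove

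$$H_{T\cup C}=H_T\cup K\qquad\text{for }P\subseteq T\subseteq W\setminus C.\tag{6}$$

**Case 1: $C$ is disjoint from ${\downarrow}P$.** An arc of $G$ leaving $C$ would end in $P$, so there is none. Let $K'$ be the union of the complete graphs on the families in $G$ of the members of $C$. Lemma 3.1 gives (6) with $K'$ in place of $K$.

Taking $T=Y$ and comparing with (3), we see that $K$ and $K'$ differ only in edges of $H_Y$ with both ends in $P$. Now $Y={\downarrow}P\subseteq{\downarrow}T$, so these edges belong to $H_{{\downarrow}T}$, and hence to its projection $H_T$. Thus $H_T\cup K=H_T\cup K'$.

**Case 2: $C$ meets ${\downarrow}P$.** By (b), $C\subseteq{\downarrow}P$, so $Y\cup C={\downarrow}P$. The moral graphs $H_{{\downarrow}P}\subseteq H_{{\downarrow}T}\subseteq H_W$ all include every family that meets $C$. They therefore have the same edges incident to $C$, and by (3) these are the edges of $K$ incident to $C$. Since $C$ has no neighbors outside $T\cup C$, the same is true of $H_{T\cup C}=\pi_{T\cup C}(H_{{\downarrow}T})$.

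By (4), $H_T=\pi_T(H_{T\cup C})$. As $C$ is connected and has neighborhood $P$, this projection deletes $C$ and makes $P$ a clique. In particular $P$ is a clique of $H_Y$. By (3) it is a clique of $H_{{\downarrow}P}$, hence of $H_{{\downarrow}T}$ and of $H_{T\cup C}$.

So $H_T$ is simply $H_{T\cup C}$ with $C$ deleted, and it contains all edges of $K$ within $P$. This proves (6). □

### Proof of Lemma 3.5

Let $G$ be admissible on $W$, and put $W'=W\setminus C$. Ancestors and families refer to $G$ unless stated otherwise. Write $m(T)$ for the moral graph of $\mathrm{An}(T)$. The proof has four parts.

**Part 1:** *If distinct $a,b\in W'$ are joined in $m(\{a,b\})$ by a path with interior in $C$, then they are adjacent in $m(\{a,b\})$, and one is an ancestor of the other.*

The path makes $a$ and $b$ adjacent in $G_T=H_T$ for every $T\subseteq W'$ containing both. By (5) they are then adjacent in $H_T$ for every $T\subseteq W$ containing both. Taking $T=\mathrm{An}(\{a,b\})$ shows that they are adjacent in $m(\{a,b\})$. They thus lie in a family $\mathrm{fa}(x)$, where $x$ is an ancestor of one of them, say $b$. Then $a\in\mathrm{An}(x)\subseteq\mathrm{An}(b)$.

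**Part 2:** *Some graph $G'$ on $W'$ fits and has the same ancestor relation on $W'$ as $G$.*

For $q\in W'$ define $D(q)\subseteq C$ and $E(q)\subseteq W'$ as follows.

- If $q$ has no parent in $C$, let $D(q)=\emptyset$ and $E(q)=\mathrm{fa}(q)$.
- Otherwise, the parents of $q$ in $C$ lie in one connected component of the subgraph of $m(q)$ induced by $C\cap\mathrm{An}(q)$. Let $D(q)$ be that component, and let $E(q)$ be the set of vertices of $W'$ adjacent to it in $m(q)$.

In both cases $q\in E(q)\subseteq\mathrm{An}(q)$. Let $G'$ be the graph in which $q$ has family $E(q)$. Put $B(q)=D(q)\cup E(q)$. These sets have two properties.

(i) If a directed path from $x$ first meets $W'$ at $q$, possibly with $x=q$, then $\mathrm{fa}(x)\subseteq B(q)$. This is immediate from the definition.

(ii) If $D(q)$ meets $D(r)$, then one of $B(q)$ and $B(r)$ contains the other. Indeed, for $q\ne r$ the two vertices are joined through $C$ in $m(\{q,r\})$. By Part 1 we may assume $q\in\mathrm{An}(r)$. Then $m(q)\subseteq m(r)$, so $D(q)\subseteq D(r)$ and $E(q)\subseteq E(r)$.

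By (i), a directed path of $G$ with distinct ends in $W'$ and interior in $C$ becomes an arc of $G'$. Since also $E(q)\subseteq\mathrm{An}(q)$, the two ancestor relations agree on $W'$.

Fix $T\subseteq W'$, and let $X=\mathrm{An}(T)\setminus C$. We claim that the moral graph of $X$ in $G'$ is $\pi_X(m(T))$. Each $E(q)$ with $q\in X$ is a clique of $\pi_X(m(T))$, which gives one inclusion.

For the other, take a path in $m(T)$ with ends $a,b\in X$ and interior in $C$. By (i), each of its edges lies within some $B(r)$, $r\in X$. If the path is a single edge, we are done. Otherwise, among the $q\in X$ for which $D(q)$ contains the first interior vertex, choose one with $B(q)$ largest. By (ii) and this choice, $B(r)\subseteq B(q)$ for every $r\in X$ such that $D(r)$ meets $D(q)$. Proceeding edge by edge, we find that the whole path lies in $B(q)$. So $a,b\in E(q)$.

Projecting the claim onto $T$ gives $G'_T=G_T=H_T$.

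**Part 3:** *Each strong component of $G'$ is a single vertex, a cycle of length at most $k$, or a cycle of $G$ of length three with extra arcs.*

The strong components of $G'$ are the nonempty sets $Z\setminus C$, where $Z$ is a strong component of $G$. Since $|Z|\le k$, the claim is clear if $|Z\setminus C|\le2$. Suppose $|Z\setminus C|\ge3$.

Among the vertices of $\mathrm{An}(Z)$, only those in $Z$ have families that meet $Z$. So $Z$ induces a chordless cycle in $m(Z)$. Also $m(\{a,b\})=m(Z)$ for all $a,b\in Z$.

Suppose $Z$ met $C$. A maximal run of vertices of $C$ along the cycle would be flanked by two vertices of $W'$. These would be distinct and nonadjacent, because $|Z\setminus C|\ge3$. This contradicts Part 1, so $Z\subseteq W'$.

For $q\in Z$, Part 1 shows that $E(q)\cap Z$ is a clique of $m(Z)$. It contains $q$ and its predecessor on the cycle. It can contain a further vertex only if $|Z|=3$.

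**Part 4:** *The exceptional components can be repaired.*

Let $|Z|=3$ and $E(q)\supseteq Z$ for some $q\in Z$. The vertex $s\in Z\setminus\mathrm{fa}(q)$ is adjacent to $D(q)$ in $m(Z)$. The family containing such an edge belongs to some $t\in Z$ with $t\ne q$. Then $t$ has a parent in $D(q)$. Since $m(t)=m(q)$, we get $E(t)=E(q)$. Call this common family $E$.

Let $u$ be the third vertex of $Z$. Rename $q$ and $t$ as $v$ and $w$, in such a way that $v$ is the predecessor of $u$ on the cycle. If $w\in E(u)$, the argument just given, applied to $u$, shows that $E(u)=E$.

Delete from $G'$ the arc $w\to v$, and the arc $w\to u$ if present. Now $\{u,v\}$ is a cycle of length two and $\{w\}$ is a strong component. To see that no $G'_T$ changes, let $X$ be the set $\mathrm{An}(T)$ computed in $G'$ after the deletion.

- If $w\in X$, the ancestral set is unchanged. So is its moral graph, because each shortened family was equal to $E$, which is still the family of $w$.
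- If $X$ misses $Z$, nothing changes.
- Otherwise $X\cap Z=\{u,v\}$. The old ancestral set was $X\cup\{w\}$. Its moral graph was the new one together with the vertex $w$, joined to the clique $E\setminus\{w\}$. Projecting out $w$ adds no edge.

Repeat this for each exceptional component. The result fits and is cycle-disjoint with no cycle longer than $k$. Each of its arcs is an ancestor relation of $G$, and so respects $\preceq$. It is admissible. □

### Proof of Lemma 3.6

If $|C|=1$, there is only one attachment. Otherwise number $C$ cyclically as $c_i$, $i\in\mathbb Z_\ell$, with arcs $c_{i-1}\to c_i$. The choice of direction does not affect which graphs $K$ can arise.

An attachment assigns to each $p\in P$ the nonempty set $S_p=\{i:p\to c_i\}$. In $K$, the vertex $p$ is adjacent to $c_i$ iff $S_p$ meets $\{i,i+1\}$. It is adjacent to another $q\in P$ iff $S_p$ meets $S_q$.

Let $N_p$ be the set of indices $i$ for which $p$ is adjacent to $c_i$ in $H_{Y\cup C}$. First check the conditions that do not depend on the attachment:

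- $H_Y\subseteq H_{Y\cup C}$, and every additional edge lies within $C\cup P$;
- $C$ induces the given edge or cycle in $H_{Y\cup C}$;
- every $N_p$ is nonempty.

Say that distinct $p,q\in P$ *conflict* if they are nonadjacent in $H_{Y\cup C}$. Equation (3) is now equivalent to the following constraints.

(α) $S_p$ meets $\{i,i+1\}$ iff $i\in N_p$.

(β) $S_p\cap S_q=\emptyset$ if $p$ and $q$ conflict.

(γ) $S_p\cap S_q\ne\emptyset$ if $pq$ is an edge of $H_{Y\cup C}$ but not of $H_Y$.

By (α), $S_p\subseteq A_p:=\{i: i-1\in N_p\text{ and }i\in N_p\}$. Constraints (α) and (β) also give an *alternation rule*: if $p$ and $q$ conflict and $i\in N_p\cap N_q$, then one of $i$ and $i+1$ belongs to $S_p$ and the other to $S_q$. We use this to reduce each $S_p$ to at most two values.

Suppose first that $p$ conflicts with some $q$ such that $N_p=N_q=\mathbb Z_\ell$. In any solution, $\ell$ is then even and $S_p$ is either the set of even indices or the set of odd indices.

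Now take any other $p$, and any $q$ in conflict with it. The set $N_p\cap N_q$ is a union of maximal cyclic intervals, none of which is all of $\mathbb Z_\ell$. Let $i$ begin one of them. If $i-1\notin N_p$, then $i\notin S_p$, which forces $i\in S_q$. Otherwise $i-1\notin N_q$, which forces $i\in S_p$. Alternation then decides the rest of the interval. In this way each index of $A_p\cap A_q$ is awarded to $p$ or to $q$, and every solution respects the awards.

Let $S_p^*$ be $A_p$ minus the indices awarded against $p$ in any of its conflicts. Every solution satisfies $S_p\subseteq S_p^*\subseteq A_p$. It also satisfies $S_p^*\cap A_q=S_p\cap A_q$ for each $q$ in conflict with $p$. Replacing $S_p$ by $S_p^*$ therefore preserves (α), (β) and (γ). Doing this for one $p$ after another, we may fix $S_p=S_p^*$ for all such $p$.

Each $S_p$ now has at most two possible values, and each constraint involves at most two of the sets. Forbidding the violating values and pairs of values gives a 2-satisfiability instance with $O(n^2)$ clauses. It is built in $O(n^3)$ steps and solved in linear time [Aspvall et al., 1979]. □

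### Proof of Lemma 3.7

We use the method of [van der Zander et al., 2014]. Let $R\subseteq R'\subseteq U\setminus\{a,b\}$ and $X=\mathrm{An}(R\cup\{a,b\})$. Suppose $I(a,b|S)$ holds for some $S$ with $R\subseteq S\subseteq R'$. Then $S\cap X$ separates $a$ from $b$ in the moral graph of $X$, and so does its superset $R'\cap X$. Hence such an $S$ exists iff $I(a,b\,|\,R'\cap X)$ holds.

This can be tested in $O(n^2)$ steps by searching the incidence graph of vertices and families. Branching on whether each vertex belongs to $S$, and entering only branches that pass the test, lists the statements $I(a,b|S)$ in $O(n^3)$ steps each. The initial tests for all pairs $a<b$ take $O(n^4)$ steps.

For each statement found, compute $G_T$ for $T=S\cup\{a,b\}$. Start from $A=\{a\}$ and $B=\{b\}$, and branch on whether each vertex of $S$ stays, moves to $A$, or moves to $B$. Allow a move only if $a=\min A$ and $b=\min B$ still hold and no edge of $G_T$ joins $A$ to $B$. Staying is always allowed, so there are no dead ends. By (1), every statement is produced exactly once.

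With hidden vertices the same procedure applies, and only the cost of each test changes. □

### Proof of Lemma 5.1

We have $\mathrm{An}(X)=X\cup\bigcup_{v\in X}\Lambda(v)$. The family of each vertex of this set lies within $F(v)\cup\Lambda(v)$ for some $v\in X$. Consider a path in the moral graph with observed ends and hidden interior. Consecutive edges lie in two such sets that share a hidden vertex, so the corresponding vertices $v$ are equal or linked. Both ends therefore lie in one $Q_X(v)$.

Conversely, if $\Lambda(v)=\emptyset$, then $Q_X(v)=\mathrm{fa}(v)$. Otherwise $\Lambda(v)$ is connected in the moral graph, because the parents of $v$ are pairwise adjacent, and each member of $F(v)$ has a neighbor in it. The union of the sets $\Lambda(w)$ over a district is then connected too. So $Q_X(v)$ is a clique of $G_X$.

Districts grow with $X$, and hence so do the sets $Q_X(v)$. Finally, a district of $X$ that misses $B$ is a district of $X\setminus B$, and its clique is already present in $G_{X\setminus B}$. □

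### The lists used in the reductions

Both reductions specify a collection $\mathcal X$ of subsets of $U$, such that each nonempty $T$ lies in a least member $X(T)$. They also specify an undirected graph $J_X$ on each $X\in\mathcal X$. We put $I(A,B|S)$ in $M$ iff $S$ separates $A$ from $B$ in $J_{X(A\cup B\cup S)}$. Thus $H_T=\pi_T(J_{X(T)})$. We use three facts.

**(L1)** If each vertex has at most $d$ non-neighbors in each $J_X$, for a constant $d$, then $M$ has $O(n|\mathcal X|)$ statements and can be written down in polynomial time. Indeed, if $S$ separates two vertices of $J_X$, then $X\setminus S$ splits into two nonempty parts with no edge between them. So $X\setminus S$ lies within distance two of a single vertex in the complement of $J_X$.

**(L2)** A graph $G$ explains $M$ if $\mathrm{An}(T)\cap U=X(T)$ for all nonempty $T$ and $G_X=J_X$ for all $X\in\mathcal X$. This follows from (1) and (2).

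**(L3)** Suppose that for each $v\in U\setminus X$, some non-edge of $H_X$ is an edge of $H_{X\cup\{v\}}$. Then $X$ is closed in every explanation, by (2).

A *block* $v$ is a pair of variables $v^0,v^1$, always adjacent in $J_X$. Two blocks will be either completely joined or completely unjoined. Given a sequence of blocks, a *prefix* is the union of a nonempty initial segment.

In the explanations we construct, every block is a cycle $v^0\rightleftarrows v^1$. We say that $w$ *feeds $v$ on side $t$* if both $w^0$ and $w^1$ are parents of $v^t$.

### Proof of Lemma 5.2

The encoding of colors is of the kind used for covering problems in bipartite graphs [Orlin, 1977]. Let $\Gamma$ have vertices $1,\dots,m$, with $m\ge1$. Take the sequence of blocks

$$a_1,\dots,a_m,\ z,\ b_1,\dots,b_m,$$

with union $W$, and let $U=W\cup\{c_1,c_2,c_3\}$. Let $\mathcal X$ consist of the prefixes and $U$.

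In the graph $J_X$ of a prefix, $a_i$ and $b_j$ are unjoined if $i=j$ or $ij$ is an edge of $\Gamma$. In $J_U$ they are unjoined exactly when $ij$ is an edge of $\Gamma$. All other pairs are joined. Fact (L1) applies with $d=10$.

**From a coloring to an explanation.** Let each block feed every later block to which it is joined in $J_W$. The blocks $a_i$ and $z$ feed on side 0, and the blocks $b_i$ on side 1. Each block feeds the next, so the ancestors of a block form the prefix ending there. No family contains an unjoined pair, and every joined pair lies in a family of its later member. Hence $G_X=J_X$ for every prefix.

Add all six arcs among $c_1,c_2,c_3$. Give $c_t$ as further parents the variables of $z$, and those of $a_i$ and $b_i$ for each $i$ of color $t$. Then $\mathrm{An}(c_t)=U$. The new families join each $c_t$ to everything and each $a_i$ to $b_i$. They do not join $a_i$ to $b_j$ for any edge $ij$. So $G_U=J_U$, and (L2) applies.

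**From an explanation to a coloring.** Take any explanation, possibly with hidden vertices. The graph $H_W$ is incomplete. Each $H_{W\cup\{c_t\}}$ is complete, since it is obtained from $J_U$ by projecting out vertices adjacent to everything. By (L3), $W$ is closed.

The edge $a_i^0b_i^0$ belongs to $H_U$ but not to $H_W$. By Lemma 5.1 it lies within some $Q_U(c_t)$, and we give $i$ such a color $t$. If $i$ and $j$ receive the same color, then $a_i^0$ and $b_j^0$ are adjacent in $H_U$. So $ij$ is not an edge of $\Gamma$. □

### Proof of Lemma 5.3

Let the elements be $1,\dots,m$, with $m\ge1$. The sequence of blocks begins with the *literals*

$$a_0,\dots,a_m,\ b_0,\dots,b_m.$$

It continues, for each triple $(h,i,j)$ in turn, with five new blocks $r,p,u,q,s$. One further block $o$ stands outside the sequence. Let $\mathcal X$ consist of the prefixes, together with the sets $X\cup o$ for the prefixes $X$ that contain all literals.

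In every $J_X$, the blocks $a_g$ and $b_g$ are unjoined for each $g$, whenever both are present. If the last block of the sequence present in $X$ belongs to a triple $(h,i,j)$, the following pairs are also unjoined. The letters $r,p,u,q,s$ refer to that triple, and pairs involving $o$ apply only when $o$ is present.

| Last block | Further unjoined pairs |
|---|---|
| $r$ | $(o,r)$ |
| $p$ | $(o,r),\ (o,p),\ (p,a_i)$ |
| $u$ | none |
| $q$ | $(q,p),\ (q,b_h)$ |
| $s$ | $(s,r),\ (s,a_j)$ |

All remaining pairs are joined. Fact (L1) applies with $d=4$.

A 2-coloring amounts to giving $a_g$ and $b_g$ opposite *sides* in $\{0,1\}$, the color of $g$ being the side of $a_g$. The choice for $g=0$ is arbitrary. For a triple $(h,i,j)$, let $\alpha,\beta,\gamma$ be the sides of $a_i,b_h,a_j$ respectively. The triple is not monochromatic iff

$$\beta=\gamma\quad\text{or}\quad\beta=\alpha.\tag{7}$$

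**From a coloring to an explanation.** Let each literal feed $o$ and all later blocks of the sequence, on the literal's own side. Let each other block of the sequence feed all later ones on both sides. Make the following exceptions, the last two for each triple:

- $a_g$ does not feed $b_g$.
- $a_i$ does not feed $p$. Neither $p$ nor $b_h$ feeds $q$. Neither $r$ nor $a_j$ feeds $s$.
- $r$ feeds $u$ and $q$ on side $\gamma$ only, and $p$ feeds $u$ exactly on the sides in $\{\alpha,\beta\}$.

For each triple, link each of the variables $u^\beta$, $u^\gamma$, $q^{1-\beta}$ and $s^{1-\gamma}$ to the variable of $o$ with the same superscript. Each link uses a new hidden common parent.

The only cycles are the blocks. Each block of the sequence feeds the next, so $\mathrm{An}(T)\cap U=X(T)$. By Lemma 5.1, $G_X$ is the union of the cliques on the sets $F(v^t)$ and, if $o$ is present, on the two sets $Q^t=Q_X(o^t)$.

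No set $F(v^t)$ meets both $a_g$ and $b_g$, and $Q^t$ contains only literals of side $t$. So these pairs are unjoined. Two blocks are joined whenever one feeds the other. The remaining pairs behave as in the table:

- While $r$ or $p$ is last, the variables of $r$ and $p$ occur only in sets $F$ of unlinked variables. So neither block is joined to $o$, and $p$ is not joined to $a_i$. Once $u$ is present, $F(u^\alpha)$ contains $p$ and $a_i$. If $o$ is also present, then $r\subseteq Q^\gamma$ and $p\subseteq Q^\beta$.
- The blocks $u,q,s$ are joined to $o$ through their own links.
- While $q$ is last, it occurs only in its own two sets $F$ and in $Q^{1-\beta}$. None of these meets $b_h$, and the first two miss $p$. The set $Q^{1-\beta}$ could meet $p$ only if $u^{1-\beta}$ were both linked and fed by $p$. That would require $\gamma\ne\beta$ and $\alpha\ne\beta$, contrary to (7). Once $s$ is present, its families join $q$ to $p$ and to $b_h$.
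- While $s$ is last, it occurs only in its own two sets $F$ and in $Q^{1-\gamma}$. None of these meets $a_j$ or $r$. The families of the next block, if there is one, join $s$ to both.

Thus $G_X=J_X$ for all $X\in\mathcal X$, and (L2) applies.

**From an explanation to a coloring.** Take any explanation, possibly with hidden vertices. Let $X\in\mathcal X$ contain all literals, and let $v\in U\setminus X$. The other variable in the block of $v$ is projected out in forming $H_{X\cup\{v\}}$. It is adjacent to both $a_0^0$ and $b_0^0$, since $0$ occurs in no triple. So $a_0^0b_0^0$ is an edge of $H_{X\cup\{v\}}$ but not of $H_X$. By (L3), $X$ is closed.

Now consider the members $X$ of $\mathcal X$ that contain $o$. They form a chain. Write $Q_X^t=Q_X(o^t)$. Since $X\setminus o$ is closed, Lemma 5.1 places every neighbor of $o^0$ in $Q_X^0\cup Q_X^1$.

The variables $a_g^0$ and $b_g^0$ are nonadjacent neighbors of $o^0$. So each lies in exactly one of the two cliques, and they lie in different ones. The cliques grow with $X$, so this assigns opposite sides to $a_g$ and $b_g$ independently of $X$. It also shows that $o^0$ and $o^1$ always lie in different districts.

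Fix a triple. Let $X_p\subset X_u\subset X_q\subset X_s$ be the members of the chain whose last blocks are $p,u,q,s$. In $X_q$, the variable $q^0$ is adjacent to $o^0$ but not to $b_h^0$, so it lies in $Q^{1-\beta}_{X_q}$. It is not adjacent to $p^0$. Hence $p^0$ lies neither in this clique nor in its subset $Q^{1-\beta}_{X_u}$. But $p^0$ is adjacent to $o^0$ in $X_u$, so

$$p^0\in Q^\beta_{X_u}\setminus Q^{1-\beta}_{X_u}.$$

The same argument with $X_s$, $s$ and $a_j$ gives $r^0\in Q^\gamma_{X_u}$.

Suppose $\beta\ne\gamma$. In $X_p$, neither $p$ nor $r$ is joined to $o$. So both cliques grow strictly from $X_p$ to $X_u$, and the districts of $o^0$ and $o^1$ in $X_u$ each contain a variable of $u$. These two districts are distinct, so they are the districts of $u^0$ and $u^1$ in some order.

The edge $p^0a_i^0$ belongs to $H_{X_u}$ but not to $H_{X_p}$. By Lemma 5.1 it lies in the clique of one of these districts. That clique must be $Q^\beta_{X_u}$, the only one containing $p^0$. Hence $\alpha=\beta$. So (7) holds for every triple, and the instance is solvable. □
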